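# Bisecting k-Means, k-Median and k-Center in a Constant Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisecting k-means, k-median and k-center build a hierarchy by solving a 2-clustering problem at every node. Lattanzi, Lavastida, Lu and Moseley gave $O(\log n)$-round massively parallel algorithms in which every split is within a constant factor of optimal, for inputs of polynomial aspect ratio. Each split depends on the one above it, and a binary tree has at least $\log_2 n$ levels, so this round bound looks unavoidable.

We show that $O(1)$ rounds suffice, with $n^\delta$ memory per machine and near-linear total memory. This holds for all three objectives, in every metric space and for every aspect ratio, even when the tree is forced to have linear height. For Euclidean k-means and k-median with polynomial aspect ratio, $O(1)$ rounds also suffice to bring every split within a factor $1+\epsilon$ of optimal.

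**Keywords:** Hierarchical Clustering, Divisive Clustering, Massively Parallel Computation, Sampling

## 1 Introduction

A divisive clustering method cuts the data in two and then treats each part in the same way. The best known example, bisecting k-means [14], chooses each cut to minimize the 2-means cost. Bisecting k-median and k-center are defined analogously.

Lattanzi, Lavastida, Lu and Moseley [12] call a divisive algorithm *$\alpha$-close* if each of its splits costs at most $\alpha$ times the best split of the same set. When the aspect ratio is polynomial, they construct $O(1)$-close trees of height $O(\log n)$ and compute them level by level in $O(\log n)$ rounds. We know of no later improvement to their round bound or closeness, or of a way to drop their assumption.

Related work concerns other methods or other guarantees. Approximate agglomerative clustering has polylogarithmic-depth algorithms for average linkage [8], and for centroid and Ward's linkage in low dimension [4]. Single linkage has conditional logarithmic round lower bounds [15]. Flat Euclidean clustering has constant-round constant-factor algorithms [7]. The parallel hierarchy of [6] approximates the k-median objective for each $k$, but does not control individual splits. It relies on a tree embedding, and in general metrics such embeddings need polynomially many rounds with near-linear memory [5].

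We ask whether the number of rounds has to grow with the number of levels at all.

**Our Contribution:** We show that it does not.

**Constant Rounds in Every Metric:** For each of the three objectives we compute an $O(1)$-close tree in $O(1)$ rounds, with no assumption on the aspect ratio (Theorem 3). The closeness is an absolute constant, although a very large one.

**Nearly Optimal Splits:** For polynomial aspect ratio we compute $(1+\epsilon)$-close trees for Euclidean k-means and k-median in $O(1)$ rounds, in any dimension. They have height $O(\epsilon^{-1}\log n)$. In general metrics the same algorithm is $(2+\epsilon)$-close for k-median and $(4+\epsilon)$-close for k-means (Theorem 4).

**Nearly Optimal Gains:** Closeness says little at a node where no split lowers the cost by much. With unrestricted local computation and dimension up to a small power of $n$, we prove more for k-means. Every split is a hyperplane cut and achieves a $1-o(1)$ fraction of the best possible *decrease* in cost (Theorem 5).

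We use several known ideas. Agarwal et al. [1] build kd-trees and related structures in constant rounds by computing their top levels on a sample. Descending through nested heavy balls goes back to Mettu and Plaxton [13], and Har-Peled and Mendel [10] cut along sparse rings to avoid dependence on the aspect ratio. Ordering the parts of a fixed decomposition by cost is in the spirit of [6]. Section 4.2 uses the sampling distribution of lightweight coresets [3]. The main new ingredient is the decomposition of Section 4.1. It depends only on approximate counts, and sorting its parts makes every split close.

## 2 Preliminaries

**Problem Input:** We are given a set $P$ of $n$ distinct points, with identifiers, in a metric space with distance $d$. The aspect ratio $\Delta$ is the largest distance in $P$ divided by the smallest.

**Problem Output:** We output, by parent pointers, a binary tree whose leaves are the points of $P$. A node is identified with the set of leaves below it.

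**Computational Model:** Fix $\delta\in(0,1)$ and let $s=n^\delta$. Each machine has memory $\tilde O(s)$, and the total memory is $\tilde O(n)$. A point or a real number takes one unit of memory. A machine can evaluate distances between points it holds, and can do exact arithmetic, including logarithms and rounding. Local computation takes polynomial time, except in Theorem 5.

Sorting, prefix sums and broadcasting a message of size $\sqrt s$ take $O(1/\delta)$ rounds [9]. We assume that $n$ is large in terms of all constants. "With high probability" means with probability $1-1/\mathrm{poly}(n)$.

**k-Clustering Methods:** For a set $X$ and centers $Y$, let
$$F(X,Y)=\sum_{x\in X}d(x,Y)^p,$$
with $p=1$ for k-median and $p=2$ for k-means. Let $c(X)=\min_zF(X,z)$. A split of $X$ into nonempty parts $X_1,X_2$ costs $c(X_1)+c(X_2)$. For k-center, denoted $p=\infty$, we put $F(X,Y)=\max_{x\in X} d(x,Y)$, and a split costs $\max\{c(X_1),c(X_2)\}$.

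In the *metric version*, the center $z$ must belong to $X$, as in [12]. In the *Euclidean version* it may be any point of the space, so the k-means center is the centroid. The least cost of a split is $\mathrm{opt}(X)$, which equals the minimum of $F(X,Y)$ over admissible pairs $Y$. For a singleton it is $0$.

**Notation:** We often use the following fact. If $y$ is a point of $X$ nearest to an arbitrary point $z$, then
$$d(x,y)\le 2d(x,z)\qquad\text{for all }x\in X.\tag{1}$$
We write $\|f\|_X$ for the $\ell_p$-norm of $(f(x))_{x\in X}$, and $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$. Throughout, $L=s^{1/12}$.

## 3 A Framework for Computing Many Levels at Once

**Definition 1 ([12]).** *A split of $X$ is $\alpha$-close if it costs at most $\alpha\cdot\mathrm{opt}(X)$. A tree is $\alpha$-close if all its splits are.*

**Problem 1.** *Can an $O(1)$-close, or even $(1+\epsilon)$-close, tree be computed in a number of rounds independent of $n$?*

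Our algorithms maintain disjoint *tasks*, which are nodes whose subtrees remain to be built. A task with at most $s$ points is finished on one machine. In a *phase*, every larger task sends a sample to one machine. That machine simulates many levels of the recursion and broadcasts the result. Each phase should make progress by a factor $\Omega(L)$.

There are two obstacles. First, a single unsampled outlier can dictate the split of a node, and every node must be split well. Second, close trees can be very deep. For the points $(10\alpha)^i$, $1\le i\le n$, on the line, every $\alpha$-close split isolates the largest remaining point, so the height is $n-1$.

Section 4.1 overcomes both obstacles by separating the choice of subproblems from the order in which they are split off. Section 4.2 samples according to cost to obtain sharper guarantees. Section 4.3 gives the parallel implementations.

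## 4 Constant-Round Algorithms for Divisive Clustering

### 4.1 Close Trees from Approximate Counts

Choose $r_1$ between $\mathrm{diam}(P)$ and $2\,\mathrm{diam}(P)$, and put $r_j=4^{1-j}r_1$ for $j\ge0$. Fix $S\subseteq P$. Balls are taken inside $S$, so $B(z,r)=\{x\in S:d(x,z)\le r\}$.

**Definition 2 (Descent).** *A descent in $S$ is a sequence $z_0,z_1,\dots$ of points of $S$, with last index $J\le\infty$, whose balls $B_j=B(z_j,r_j)$ satisfy:*

- *(D1) $d(z_j,z_{j+1})\le r_{j+1}$ for $j<J$.*
- *(D2) $|B_{j+1}|\ge|B_j|/100$ for $j<J$.*
- *(D3) If $J<\infty$, then for all $a,b\in S$, at least $|B_J|/100$ points of $B_J$ are farther than $r_J/128$ from both $a$ and $b$.*

We have $B_0=S$, and (D1) gives $B_{j+1}\subseteq B(z_j,r_j/2)$. If $J=\infty$, the balls eventually consist of one point.

The *level* of $x$ is $\ell(x)=\sup\{j:x\in B_j\}$. Points whose levels differ by at least two are far apart:
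$$\ell(x)=j<\infty\ \text{ and }\ \ell(y)\ge j+2\quad\Longrightarrow\quad d(x,y)\ge r_j/8.\tag{2}$$
Indeed, $x$ is farther than $r_{j+1}$ from $z_{j+1}$, while $y$ is within $r_{j+1}/2$ of it.

For each $i\ge0$ with $8i+8\le J$, choose a *cut* $t_i\in\{8i+2,8i+6\}$, and put $t_{-1}=0$. The *pieces* are the sets
$$A_i=B_{t_{i-1}}\setminus B_{t_i}.$$
Each spans at most 12 levels, and each but the first spans at least 4. The rest of $S$ is the *core* $K$. If $J=\infty$, it is one point. Otherwise $K=B_t$, where $t$ is the last of the $t_i$, and $J-t\le13$.

The *sides* of the cut $t_i$ are $A_i$ and $A_{i+1}$, with $K$ in place of $A_{i+1}$ for the last cut. The *margin* $U(t)$ consists of the points of levels $t-2,\dots,t+1$.

**Definition 3 (Clean cut).** *A cut $t$ is clean if one of its sides $X$ satisfies $|X\setminus U(t)|\ge|X|/4$.*

Let $t$ be a cut and $t'$ the alternative that was not chosen. However the other cuts are chosen, $U(t')$ is disjoint from $U(t)$ and lies within one side of $t$. Therefore
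$$|U(t)|\le3|U(t')|\quad\Longrightarrow\quad t\text{ is clean}.\tag{3}$$

Finally, let $\rho_i=r_{t_{i-1}}$, and give a nonempty piece the *weight* $w(A_i)=\rho_i|A_i|^{1/p}$. Put $w(K)=r_t|K|^{1/p}$ if $J<\infty$, and $w(K)=0$ otherwise.

```
1 Peel(S)
2 if |S| = 1 then return a leaf
3 Choose a descent in S and clean cuts
4 N ← S
5 for each nonempty piece A, in order of nonincreasing weight do
6     Give N the children A and N \ A
7     Peel(A);  N ← N \ A
8 if J < ∞ then
9     Split N = K into two parts of size at most 2|K|/3; Peel both
```
**Algorithm 1:** Close Divisive Clustering in a General Metric

Line 9 is possible because (D3) forces $|K|\ge3$. The sets on which the algorithm recurses do not depend on the weights.

**Theorem 1.** *There is an absolute constant $\alpha$ such that, for $p\in\{1,2,\infty\}$ and any choices in lines 3 and 9, Algorithm 1 produces an $\alpha$-close tree. Its height is $O(\log n\cdot\log 2\Delta)$.*

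Fix a node $N$ that is split in line 6 or 9. It is the union of $K$ and the family $\mathcal F$ of nonempty pieces not yet removed. Let $a,b\in N$ be optimal centers for $N$, and let $f(x)=d(x,\{a,b\})$. By (D2), (D3) and $J-t\le13$,
$$w(K)\lesssim\|f\|_N.\tag{4}$$

Say that a center *touches* a point of a piece if their levels differ by at most one. By (2), a center that does not touch $x\in A_i$ is at distance $\gtrsim\rho_i$ from it. Call $A\in\mathcal F$ *paid* if at least a quarter of its points are touched by neither center. Then
$$w(A)\lesssim\|f\|_A\qquad\text{for every paid }A.\tag{5}$$
A center touches at most two pieces, and they are consecutive. So at most four members of $\mathcal F$ are unpaid.

The first lemma says that a cheap solution must place one of its centers far down the descent.

**Lemma 1.** *If $A_i\in\mathcal F$, then either $w(A_i)\lesssim\|f\|_N$, or one of the centers touches no piece of index at most $i$.*

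*Proof.* Let $G=N\cap B_{t_i+2}$. We claim that $|G|\gtrsim|A_i|$. By (D2), every piece $A_h$ satisfies $|B_{t_h+2}|\ge100^{-14}|A_h|$. If no piece of index above $i$ has been removed, then $G=B_{t_i+2}$ and the claim follows.

Otherwise let $A_h$ be the removed piece of largest index. Since $w(A_h)\ge w(A_i)$ and $\rho_h<\rho_i$, we have $p<\infty$ and $|A_h|>|A_i|$. Also $B_{t_h+2}\subseteq G$. The claim again follows.

If both centers have level at most $t_i$, then (2) gives $f\ge r_{t_i}/8\gtrsim\rho_i$ on $G$. Hence $\|f\|_G\gtrsim w(A_i)$. Otherwise one center has level at least $t_i+1$, and it touches no point of level below $t_i$. ∎

**Lemma 2.** *Let $A$ be the next piece to be removed.*

1. *Some $y\in A$ satisfies $\|d(\cdot,y)\|_A\lesssim\|f\|_N$.*
2. *Every other $A'\in\mathcal F$ satisfies $w(A')\lesssim\|f\|_N$.*

*Proof.* For part 1, apply Lemma 1 to $A=A_i$, whose diameter is at most $2\rho_i$. In the first case of that lemma, any $y\in A$ works. In the second case, say that $a$ does not touch $A$, so $d(x,a)\gtrsim\rho_i$ on $A$. Let $y$ be a point of $A$ nearest to $b$. By (1), every $x\in A$ has
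$$d(x,y)\le2\min\{d(x,b),\rho_i\}\lesssim f(x).$$

For part 2, recall that $w(A')\le w(A)$, so it suffices to bound either weight. Apply Lemma 1 to whichever of the two pieces has the larger index. In the first case we are done. In the second case, say that $a$ touches neither piece.

If $b$ touches at most one of them, then one of them is paid. If $b$ touches both, they are the sides of a cut $t$, and $\ell(b)\in\{t-1,t\}$. Then $b$ touches only points of $U(t)$. Since $t$ is clean, one of the two pieces is again paid. Now use (5). ∎

*Proof of Theorem 1.* Any $q\in K$ is within $2\rho_i$ of every point of $A_i$, and $\|d(\cdot,q)\|_K\le2w(K)$. So in line 6, $\|d(\cdot,q)\|_{N\setminus A}$ is at most twice the $\ell_p$-norm of the weights of $K$ and of the pieces in $\mathcal F\setminus\{A\}$.

The weight of $K$ is bounded by (4). The paid pieces are disjoint, so by (5) they contribute $\lesssim\|f\|_N$ together. Each of the at most four unpaid pieces is bounded by Lemma 2(2). With Lemma 2(1), this shows that the split in line 6 is $O(1)$-close. In line 9 we have $N=K$, and (4) shows that every split is $O(1)$-close.

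By (D2), every piece has at most $(1-100^{-12})|S|$ points. The recursion therefore has depth $O(\log n)$. Each call has $O(\log2\Delta)$ nonempty pieces, which gives the height bound. ∎

It remains to find a descent. We do so using only the counts $\nu(X)=|X\cap Q|$ for a given set $Q$. Call a pair $(z,j)$ *$\theta$-solid* if
$$\nu(B(z,r_{j+1}))\ge\theta\,\nu(B(z,r_j))>0.$$
For any $z_0\in Q\cap S$, the pair $(z_0,0)$ is 1-solid.

```
1 Descend(z_j, j)                     /* (z_j, j) is 1/16-solid */
2 m ← ν(B_j)
3 Look for y ∈ (Q ∪ {z_j}) ∩ B(z_j, r_{j+1}) with ν(B(y, r_{j+3})) ≥ m/64,
      preferring y = z_j
4 if there is none then stop with J = j
5 z_{j+1} ← y
6 if (y, j+1) is 1/8-solid then Descend(y, j+1)
7 else z_{j+2} ← y;  Descend(y, j+2)
```
**Algorithm 2:** Finding a Descent

**Lemma 3.** *Every pair passed on by Algorithm 2 is $1/8$-solid. The resulting sequence satisfies (D1). It satisfies (D2) and (D3) for the counts $\nu$, with the fractions $1/64$ and $1/32$ in place of $1/100$. It can be found in time polynomial in $|Q|$, and its center changes $O(|Q|^2)$ times.*

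*Proof.* Line 3 ensures (D1). Each new ball lies in $B_j$ and contains $B(y,r_{j+3})$, which gives (D2). In line 7 we have $\nu(B(y,r_{j+2}))<m/8$ and $\nu(B(y,r_{j+3}))\ge m/64$, so $(y,j+2)$ is $1/8$-solid.

Suppose that the algorithm stops. A ball of radius $r_j/128=r_{j+3}/2$ contains fewer than $m/64$ points of $Q\cap B(z_j,r_{j+1})$, since otherwise any of them could serve as $y$. Two such balls therefore miss at least $m/16-2m/64=m/32$ of these points. This is (D3).

Finally, suppose that no distance among $Q$ and the starting center lies in $(r_{j+3},r_j]$. Then the step keeps its center and increases $j$ by one. This is the case for all but $O(|Q|^2)$ values of $j$, and runs of such steps can be skipped. ∎

With $Q=S$, Lemma 3 and (3) give a sequential implementation of Algorithm 1. It needs only near-linear memory, since it suffices to store the level of each point.

### 4.2 Nearly Optimal Splits from a Sample

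In this subsection $p\in\{1,2\}$ and $L^{-1/5}\le\epsilon\le1/100$. We are given $S\subseteq P$ and a point $z_0$. Let $\Phi=F(S,z_0)$. Put each $x\in S$ into a sample $Q$ independently with probability
$$\pi_x=\min\left\{1,\ L^5\left(\frac{d(x,z_0)^p}{\Phi}+\frac1{|S|}\right)\right\},\tag{6}$$
reading $0/0$ as $0$. A sampled point has weight $\omega_x=1/\pi_x$. Let $\omega(X)$ be the total weight of $X\cap Q$, and let $\hat F(X,Y)$ be its weighted cost with centers $Y$.

The *candidates* for a set $X$, and a factor $\beta$, are defined as follows.

- In the Euclidean version, the candidates are all averages of $\kappa=\lceil1/\epsilon\rceil$ points of $Q$, with repetition allowed, and $\beta=1+\epsilon$.
- In the metric version, they are the points of $X\cap Q$, and $\beta=2^p$.

```
1 Grow(X)
2 if ω(X) < |S|/L then return
3 V1 ← least F̂(X, z) over candidates z
4 V2 ← least F̂(X, {a,b}) over candidates a, b
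5 if V2 < Φ/L then return
6 if V2 ≤ (1 − ε)V1 then                          /* Voronoi split */
7     X' ← {x ∈ X : d(x,a) ≤ d(x,b)}
8 else                                            /* trim */
9     X' ← {x ∈ X \ {z} : id(x) ≤ τ}, for the least τ with F̂(X', z) ≥ εV1
10 Give X the children X' and X \ X';  Grow both
```
**Algorithm 3:** Growing the Top of the Tree

Sets are represented by the conditions that define them, so the algorithm needs only $Q$, $|S|$ and $\Phi$.

**Theorem 2.** *Let $\Phi>0$. With high probability, Grow$(S)$ builds a tree of height $O(\epsilon^{-1}\log L)$ with a description of size at most $\sqrt s$. Every split is $\beta(1+O(\epsilon))$-close with respect to the full data. Every leaf $X$ satisfies*
$$|X|\le 2|S|/L\qquad\text{or}\qquad\mathrm{opt}(X)\le2\Phi/L.$$

We need two lemmas, both proved by standard sampling arguments. The Euclidean k-means case of the first is due to Inaba, Katoh and Imai [11].

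**Lemma 4.** *If $X\cap Q\neq\emptyset$, then for every point $z$ some candidate $y$ for $X$ satisfies $\hat F(X,y)\le\beta\hat F(X,z)$.*

*Proof.* The metric version follows from (1). In the Euclidean version, assume that $z$ minimizes $\hat F(X,\cdot)$.

For $p=2$, let $y$ be the average of $\kappa$ independent points of $X\cap Q$, drawn in proportion to their weights. Its expected cost is $(1+1/\kappa)\hat F(X,z)$.

For $p=1$, we may assume $z\notin Q$. Put $h_x=\omega_x/d(x,z)$ for $x\in X\cap Q$, and $H=\sum_xh_x$. Optimality gives $\sum_xh_x(x-z)=0$. Let $y$ be the average of $\kappa$ independent points drawn with probabilities $h_x/H$. Then $\mathbb Ey=z$ and $\sigma^2:=\mathbb E\,d(y,z)^2=\hat F(X,z)/(\kappa H)$. Therefore
$$\mathbb E\,d(x,y)\le\sqrt{d(x,z)^2+\sigma^2}\le d(x,z)+\frac{\sigma^2}{2d(x,z)}.$$
Summing with the weights $\omega_x$ gives $\mathbb E\hat F(X,y)\le(1+\frac1{2\kappa})\hat F(X,z)$. ∎

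**Lemma 5.** *Fix $X'\subseteq X\subseteq S$ and a set of centers $Y$. With probability $1-e^{-\Omega(\epsilon^2L)}$, we have $|\omega(X)-|X||\le|S|/(2L)$ and, provided $|X|\ge|S|/(2L)$,*
$$|\hat F(X',Y)-F(X',Y)|\le\frac{\epsilon}{10L}\bigl(\Phi+F(X,Y)\bigr).\tag{7}$$

*Proof.* Let $u=d(z_0,Y)^p$, $E=\Phi+|S|u$ and $\eta=\epsilon/(50L^2)$. We have $d(x,Y)^p\le2(d(x,z_0)^p+u)$. So every term of $\hat F(X',Y)$ with $\pi_x<1$ is at most $2E/L^5$, and the expectation of the sum is at most $2E$. By the Chernoff bound, the error exceeds $\eta E$ with probability at most $2e^{-\eta^2L^5/12}$. The same argument bounds the error of $\omega(X)$ by $\eta|S|$.

For every $x$ we also have $u\le2(d(x,z_0)^p+d(x,Y)^p)$. Summing over $X$ gives $|S|u\le2L|X|u\le4L(\Phi+F(X,Y))$. Hence $E\le5L(\Phi+F(X,Y))$, and (7) follows. ∎

*Proof of Theorem 2.* We first show that $V_1$ falls by a factor $1-\epsilon$ from a node to each child. This is immediate for a Voronoi split. Both of its sides contain sample points, because $V_2<V_1$.

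In a trim, each sample point contributes less than $\epsilon V_1$, since otherwise using it as a second center would give $V_2\le(1-\epsilon)V_1$. Thus
$$\epsilon V_1\le\hat F(X',z)\le2\epsilon V_1,$$
and both sides again contain sample points. The side $X\setminus X'$ keeps the candidate $z$ and has value at most $(1-\epsilon)V_1$. By Lemma 4, the side $X'$ has value at most $8\epsilon V_1$.

By Lemmas 4 and 5, the root has $V_1\le5\Phi$ with high probability. A node that is split has $V_1\ge\Phi/L$. So the height is at most $h=1+\epsilon^{-1}\ln(5L)$. With high probability $|Q|\le3L^5$. There are fewer than $|Q|$ splits, each described by at most $2\kappa$ points, which gives the size bound.

Now consider all sets obtainable from $S$ by at most $h$ splits, for any possible sample. There are $n^{O(\kappa h)}$ of them. Apply Lemma 5 to all nested pairs $X'\subseteq X$ of these sets. Let $Y$ range over all possible candidates and pairs of candidates, and over one fixed optimal pair $Y^*$ for $X$. The logarithm of the number of events is $O(\epsilon^{-2}\log^2n)=o(\epsilon^2L)$, so all of them hold with high probability.

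Let $X$ be a node that is split. Then $|X|\ge|S|/(2L)$ and $\Phi/L\le V_2$, so the error in (7) is at most $\frac\epsilon{10}(V_2+F(X,Y))$. Applying Lemma 4 to the clusters of $Y^*$ gives $V_2\le\beta\hat F(X,Y^*)$. Since $\beta\le4$, it follows that
$$V_2\le\beta(1+\epsilon)\,\mathrm{opt}(X).$$
A Voronoi split costs at most $F(X,\{a,b\})\le(1+\epsilon)V_2$. In a trim, $F(X,z)\le(1+\epsilon)V_1$ and $F(X',z)\le3\epsilon V_1$. By (1), the trim costs at most
$$F(X,z)+4F(X',z)\le(1+13\epsilon)V_1\le\frac{1+13\epsilon}{1-\epsilon}V_2.$$

Finally, a leaf created in line 2 has $|X|\le2|S|/L$. For a leaf created in line 5, (7) gives $\mathrm{opt}(X)\le F(X,\{a,b\})\le2\Phi/L$. ∎

### 4.3 From Samples to Parallel Algorithms

**Parallelizing Algorithm 1:** A sample determines the large pieces, and we recurse into them before the small pieces around them are known.

**Theorem 3.** *There is an absolute constant $\alpha$ such that, in any metric space and for any aspect ratio, an $\alpha$-close tree for bisecting k-means, k-median or k-center can be computed with high probability in $O(\delta^{-3})$ rounds.*

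*Proof.* We compute a valid execution of Algorithm 1. Take $r_1$ to be twice the largest distance from one fixed input point. A task is a set $T$ on which Peel is called. We describe a phase for $|T|>s$.

*Step 1: Sampling.* Put each point of $T$ into $Q$ independently with probability $\pi=L^2/|T|$. With high probability $|Q|\le2L^2$.

Call a subset of $T$ a *range* if it is defined by $O(\log n)$ conditions, each requiring membership in a ball around an input point, the complement of such a ball, or an interval of identifiers. There are $n^{O(\log n)}$ ranges. By Chernoff and union bounds, with high probability every range $X$ with $\max\{\nu(X),\pi|X|\}\ge L/100$ satisfies $\nu(X)=(1\pm\frac19)\pi|X|$. This has two consequences.

- (S1) If two ranges have sample counts at least $L/100$, the ratio of their counts is within a factor $5/4$ of the ratio of their sizes.
- (S2) A range with sample count $O(L)$ has size $O(|T|/L)$.

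*Step 2: Simulation.* One machine receives $Q$ and *simulates* $T$. To simulate a set $S$, it does the following.

1. It runs Algorithm 2 in $S$. It *pauses* if a call begins at a level $j$ with $\nu(B_j)<L$.
2. For each $i$ such that level $8i+8$ was reached, it provisionally chooses the cut $t_i$ whose margin has the smaller sample count.
3. It calls a provisional piece *large* if its sample count is at least $L$. It *freezes* the cuts bounding each large piece and simulates that piece.
4. If the descent stopped rather than paused, the core is also large. The machine freezes the last cut, if there is one, and splits the core at the median identifier of its sample points. It simulates each part whose count is at least $L$.

By Lemma 3, sample counts fall by a constant factor along the recursion. Its depth is therefore $O(\log n)$, and all sets examined are ranges. Simulated sets of equal depth are disjoint, so the description has size $O(|Q|^2\log n)\le\sqrt s$. We broadcast it.

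By Lemma 3 and (S1), every step taken satisfies (D2) for the true sizes, and every stop satisfies (D3). Each part of a split core has at most $2/3$ of its points.

Every frozen cut $t$ is clean, however the unfrozen cuts are later chosen. If $\nu(U(t))\ge L/2$, then (S1) gives $|U(t)|\le\frac54|U(t')|$, and (3) applies. Otherwise let $X$ be a large side of $t$. Its cuts are frozen, so it will not change. Since $\nu(X\setminus U(t))\ge\nu(X)/2$, (S1) gives $|X\setminus U(t)|\ge\frac25|X|$.

*Step 3: Finishing the descents.* The ball $B_j$ at which a descent paused has size $O(|T|/L)$. These balls are pairwise disjoint, because each is disjoint from the provisional pieces of its own set.

The paused pair is $1/8$-solid, and both balls in that condition have count at least $L/64$. By (S1), the pair is $1/10$-solid for the true sizes.

Draw a fresh sample from $B_j$ at rate $L^2/|B_j|$. The estimates of Step 1 hold for it, so the pair is $1/16$-solid for the new counts. Resume Algorithm 2, which examines only subsets of $B_j$, with the same rule for pausing. The new steps are valid by the argument of Step 2.

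Each repetition either ends the descent or shrinks its ball by a factor $\Omega(L)$. Once the ball fits on one machine, we finish with exact counts. All descents are completed in parallel after $O(1/\delta)$ repetitions, which take $O(\delta^{-2})$ rounds.

*Step 4: Cutting and ordering.* Every point now knows its level in each of the $O(\log n)$ simulated sets that contain it. Sort by simulated set and level. Choose every unfrozen cut, including those made available in Step 3, to have the smaller true margin. Ties go to the first option, so empty levels need no processing. These cuts are clean by (3).

Split each remaining core with more than one point at its median identifier. Then count the pieces, sort the pieces of each simulated set by weight, and link them as in line 6 of Algorithm 1. This takes $O(1/\delta)$ rounds, however many pieces there are.

*Progress.* The new tasks are the pieces and core parts that were not simulated. A core part from Step 2 that was not simulated has count below $L$.

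Any other new task is disjoint from the large pieces and any large core of its simulated set. It is therefore covered by at most three provisional pieces of count below $L$ and, if the descent paused, the ball inside the last provisional cut. That ball is $B_0$ if there was no such cut. It is at most 13 levels above the pause, so its count is at most $64^{13}L$.

By (S2), every new task has size $O(|T|/L)$. Hence there are $O(1/\delta)$ phases, and Theorem 1 completes the proof. ∎

**Parallelizing Algorithm 3:** Grow cannot split its root when $\mathrm{opt}(S)$ is far below $\Phi$. Each phase therefore begins with one separately computed split.

**Theorem 4.** *Fix $\epsilon>0$. For bisecting k-median and k-means, a tree of height $O(\epsilon^{-1}\log(n\Delta))$ can be computed in $O(\delta^{-2}\log_n(n\Delta))$ rounds that, with high probability, is $(1+\epsilon)$-close in the Euclidean version and $(2^p+\epsilon)$-close in the metric version. For polynomial $\Delta$, the number of rounds is constant.*

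*Proof.* We prove closeness $\beta(1+O(\epsilon))$ and then rescale $\epsilon$. Let $T$ be a task with $|T|>s$.

Choose $z_1\in T$ uniformly, and choose $z_2\in T$ with probability proportional to $d(z_2,z_1)^p$. In any metric, $\mathbb E\,F(T,\{z_1,z_2\})=O(\mathrm{opt}(T))$ [2, Theorem 5.1 with $k=2$]. The best of $O(\log n)$ parallel trials has cost $O(\mathrm{opt}(T))$ with high probability.

Sample each of its two Voronoi clusters around its own center, using (6). Apply (7) to each whole cluster, add the two bounds, and take a union bound. With high probability, an optimal pair $Y$ and all candidate pairs $Y$ from the combined sample satisfy
$$|\hat F(T,Y)-F(T,Y)|\le\frac\epsilon{10L}\bigl(O(\mathrm{opt}(T))+F(T,Y)\bigr).$$
By Lemma 4, the candidate pair that minimizes $\hat F$ has true cost at most $\beta(1+O(\epsilon))\,\mathrm{opt}(T)$. Split $T$ by this pair. Neither side is empty, since an unused center could be moved to a sample point to lower $\hat F$.

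Run Grow on each side $S$ with more than one point, using a fresh sample and taking the center of that side as $z_0$. Then $\Phi=O(\mathrm{opt}(T))$. Broadcast the trees and make their leaves the new tasks. The phase takes $O(1/\delta)$ rounds and adds $O(\epsilon^{-1}\log L)$ to the height.

By (1), every $X\subseteq S$ has $\mathrm{opt}(X)\le4\Phi$. So in both cases of Theorem 2, a new task $X$ satisfies
$$|X|\,\mathrm{opt}(X)=O\bigl(|T|\,\mathrm{opt}(T)/L\bigr).$$
Scale the smallest distance to 1. For sets of at least three points, this product lies between $1/4$ and $n^2\Delta^2$. Hence there are $O(\log(n\Delta)/\log L)$ phases.

For a task that fits on one machine, run Grow with all its points as the sample, with unit weights and without lines 2 and 5, until only singletons remain. The analysis of Theorem 2 applies with no sampling error, and the height is $O(\epsilon^{-1}\log(n\Delta))$. Enumerating candidates takes time $s^{O(1/\epsilon)}$. ∎

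The proof allows $\epsilon$ to be as small as $L^{-1/5}$, at the expense of local running time. Define the *gain* of a split of $X$ as $c(X)$ minus the cost of the split.

**Theorem 5.** *Consider Euclidean k-means with polynomial aspect ratio, in dimension $D\le n^{\delta/180}$. With unrestricted local computation, $O(\delta^{-2})$ rounds suffice, with high probability, to build a tree in which every split is a hyperplane cut whose gain is at least $1-n^{-\delta/120}$ times the best possible.*

*Proof.* Consider a set of at least two points with weights at least 1, total weight $W$, cost $c$ and best gain $g$. Move its centroid to the origin. For some coordinate and sign, the positive values $x_1\ge x_2\ge\cdots$ satisfy $\sum_i\omega_ix_i^2\ge c/(2D)$.

Let $W_i$ be the weight of the first $i$ of these points. Splitting them off gains at least $W_ix_i^2$. Therefore
$$\frac c{2D}\le g\sum_i\frac{\omega_i}{W_i}\le g(1+\ln W).$$
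For $W\le2n$, this gives $g\ge\xi c$ with $\xi=1/(2D(1+\ln2n))$.

Run the algorithm of Theorem 4 with parameter $\epsilon=L^{-1/5}=n^{-\delta/60}$. By Lemma 5, every sample has weight at most $2n$. Since $\xi\ge2\epsilon$, Lemma 4 gives
$$V_2\le(1+\epsilon)(1-\xi)V_1\le(1-\epsilon)V_1$$
at every node. So no trim occurs, and every split is a hyperplane cut.

On the full data, a split of $X$ falls short of the best gain $g$ by $O(\epsilon)\,\mathrm{opt}(X)\le O(\epsilon/\xi)\,g$. This is at most $n^{-\delta/120}g$. ∎

## 5 Conclusion and Future Work

The number of rounds needed for close divisive clustering is not tied to the height of the tree. Constant closeness takes constantly many rounds in every metric. So does closeness $1+\epsilon$ for Euclidean k-means and k-median with polynomial aspect ratio.

Our results are asymptotic, and we have not evaluated the algorithms experimentally. It would be useful to reduce the constant in Theorem 3. We also leave open whether $(1+\epsilon)$-close Euclidean trees can be computed in constantly many rounds for arbitrary aspect ratio, or for the k-center objective.
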